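\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Sharp width and recovery bounds under the weak restricted isometry property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak restricted isometry property (RIP) asks for a lower bound $\alpha$ on combinations of $k$ atoms and an upper bound $\beta$ on single atoms. H.~Zhang showed that it implies the robust width property. We prove an inequality that contains his theorem and controls every element close to a combination of $s$ atoms. For sparse vectors we determine the best constant in the resulting width property, and the exact threshold on $\beta/\alpha$ for stable and robust recovery, for all $k,s\ge2$. When $k\ge 2s-2$ the threshold is $\beta^2/\alpha^2=1+(1+\sqrt{k-s})^2/s$. The same guarantees hold for low-rank matrices. We also improve Zhang's original constant in these two instances, and prove a converse of optimal order.
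\end{abstract}

\section{Introduction}\label{intro}
Lecu\'e and Mendelson \cite{LM} showed that exact sparse recovery needs the upper half of the RIP only on the columns of the measurement matrix. Zhang \cite{Zhang} extended this weak RIP to atomic norms and proved that it implies the robust width property of Cahill and Mixon \cite{CM}, and so stable and robust recovery. Sharp recovery thresholds are known for the ordinary RIP \cite{CZ,ZL}. To our knowledge, the corresponding question for the weak RIP has not been settled, and this note settles it for sparse vectors. We strengthen Zhang's theorem so that the $s$ leading atoms of an element are not counted in its atomic norm (Theorem~\ref{main}). We then find the best constant in the resulting property (Theorem~\ref{best}) and the exact recovery threshold (Theorem~\ref{recovery}). Finally, we return to the robust width property in its original form. We improve its constant for vectors and matrices (Theorem~\ref{zero}), and show that it gives back a weak RIP after preconditioning (Theorem~\ref{converse}).

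\section{Robust width and weak RIP}
\subsection{Robust width property}
Throughout, $\cH$ is a finite-dimensional real Hilbert space with norm $\|\cdot\|$, and $\Phi:\cH\to\RR^m$ is linear. Complex spaces are treated as real ones. The set of atoms $\cB=-\cB$ is a compact set of unit vectors spanning $\cH$. The atomic norm \cite{CRPW} and the set of $k$-simple elements are
$$\|x\|_\cB=\min\Big\{\sum_i\sigma_i:\ x=\sum_i\sigma_ib_i,\ \sigma_i\ge0,\ b_i\in\cB\Big\},\qquad
\cA_k=\Big\{\sum_{i=1}^k\sigma_ib_i:\ \sigma_i\ge0,\ b_i\in\cB\Big\},$$
with $\cA_0=\{0\}$. There are two \emph{standard instances}: sparse vectors with the $\ell_1$-norm, and low-rank matrices with the nuclear norm. In both, every $x\in\cA_k$ has a representation by at most $k$ orthonormal atoms that attains $\|x\|_\cB$.

\begin{definition}[robust width property, \cite{CM}]\label{rwp}
$\Phi$ has the $(\rho,\widetilde\alpha)$-robust width property if $\|\Phi x\|_2\ge\widetilde\alpha\|x\|$ whenever $\|x\|>\rho\|x\|_\cB$.
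\end{definition}

A recovery error splits into a simple leading part and a remainder, and it is the atomic norm of the remainder that convex minimization controls. We therefore also use the following version. It is an atomic form of the restricted eigenvalue condition \cite{BRT} and is closely related to the robust null space property \cite{FR}.

\begin{definition}[robust width property of order $s$]
Let $s\ge1$. $\Phi$ has the $(\rho,\widetilde\alpha)$-robust width property of order $s$ if
$$\|\Phi(a+t)\|_2\ge\widetilde\alpha\|a\|$$
for all $a\in\cA_s$ and $t\perp a$ with $\|a\|\ge\rho\|t\|_\cB$.
\end{definition}

\subsection{Weak RIP}
The next property is called the generalized weaken-RIP in \cite{Zhang}.

\begin{definition}[weak RIP, \cite{LM,Zhang}]
Let $k\ge2$ and $0<\alpha\le\beta$. $\Phi$ has the $(k,\alpha,\beta)$-weak RIP if
\begin{enumerate}
\item[a)] $\|\Phi x\|_2\ge\alpha\|x\|$ for all $x\in\cA_k$, and
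\item[b)] $\|\Phi b\|_2\le\beta$ for all $b\in\cB$.
\end{enumerate}
We always write $d=\beta^2/\alpha^2-1$.
\end{definition}

The main theorem of \cite{Zhang} derives from it the $(\rho,\widetilde\alpha)$-robust width property with
\begin{equation}\label{old}
\widetilde\alpha^2=\alpha^2\Big(1-\frac{d}{\rho^2(k-1)}\Big).
\end{equation}
Its proof uses Maurey's empirical method, as does Oliveira's transfer principle \cite{Oliveira}; see also \cite{LM,GM}. The argument of \cite{CM} recovers $s$-sparse vectors when $\rho<1/(2\sqrt s)$, so \eqref{old} gives the sufficient condition
\begin{equation}\label{oldrec}
d<\frac{k-1}{4s}.
\end{equation}
This covers the range $s\le\lfloor\alpha^2(k-1)/(4\beta^2)\rfloor-1$ of \cite[Theorem B]{LM}. Recent sharp forms of Maurey's method (see \cite{WL} and its references) replace the variance factor $1/k$ by $(n-k)/(k(n-1))$ for $n$ atoms. That gain disappears as $n\to\infty$, whereas the bounds in Theorems~\ref{main}--\ref{zero} do not depend on the dimension.

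\section{Main results}
We begin with the result for arbitrary atoms.

\begin{theorem}[weak RIP implies robust width of order $s$]\label{main}
Let $\Phi$ have the $(k,\alpha,\beta)$-weak RIP, let $0\le s<k$ and put $r=k-s$. For all $a\in\cA_s$, $t\perp a$ and $\nu\in(-1,1)$,
\begin{equation}\label{ineq}
\frac{\|\Phi(a+t)\|_2^2}{\alpha^2(1-\nu^2)}\ \ge\ \|a\|^2+\frac{(r-1)\|t\|^2-d\|t\|_\cB^2}{(\sqrt r+\nu)^2}.
\end{equation}
In particular, for $s\ge1$ and $\rho>0$, $\Phi$ has the $(\rho,\widetilde\alpha_s)$-robust width property of order $s$ with
\begin{equation}\label{new}
\widetilde\alpha_s^2=\alpha^2\max_{0\le\nu\le1}\,(1-\nu^2)\Big(1-\frac{d}{\rho^2(\sqrt{k-s}+\nu)^2}\Big).
\end{equation}
\end{theorem}

The choice $s=0$, $\nu=-1/\sqrt k$ in \eqref{ineq} gives $\|\Phi t\|_2^2\ge\alpha^2\big(\|t\|^2-d\|t\|_\cB^2/(k-1)\big)$, which is Zhang's theorem. The constant \eqref{new} is positive exactly when $\sqrt d<\rho(1+\sqrt{k-s})$.

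In the proofs of Theorems~\ref{main}--\ref{zero} we rescale $\Phi$ so that $\alpha=1$ and put
$$q(x)=\|\Phi x\|_2^2-\|x\|^2.$$
The weak RIP then says that $q\ge0$ on $\cA_k$ and $q\le d$ on $\cB$. We write $q(\cdot,\cdot)$ for the associated bilinear form. The idea of keeping the leading part and sparsifying the remainder is taken from \cite{RZ,CZ}, where two-sided isometry bounds are assumed. Here the negative term in the variance of the sample makes up for the missing upper bound.

\begin{proof}
\textbf{Step 1:} Sampling the remainder, as in \cite{Oliveira,LM,Zhang}. For every $t\in\cH$ and $l\ge1$ there is a random $t'\in\cA_l$ with
\begin{equation}\label{maurey}
\EE t'=t,\qquad \EE q(t')\le\frac{(l-1)q(t)+d\|t\|_\cB^2}{l}.
\end{equation}
For $t=0$ take $t'=0$. Otherwise write $t=\sum_i\sigma_ib_i$ with $\sum_i\sigma_i=\|t\|_\cB$, and let $Y=\|t\|_\cB b_i$ with probability $\sigma_i/\|t\|_\cB$. The mean $t'$ of $l$ independent copies of $Y$ satisfies $\EE q(t')=(1-1/l)q(t)+\EE q(Y)/l$, and $q(Y)\le d\|t\|_\cB^2$.

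\textbf{Step 2:} Rescaling the leading part. Take $l=r$ and $\lambda=1+\nu/\sqrt r$. Since $\lambda a+t'\in\cA_k$,
$$0\le r\,\EE q(\lambda a+t')\le r\,q(\lambda a+t)-q(t)+d\|t\|_\cB^2 .$$
Put $y=(\sqrt r+\nu)\Phi(a+t)$, so that $\sqrt r\,\Phi(\lambda a+t)=y-\nu\Phi t$. As $a\perp t$, the last inequality reads
$$(\sqrt r+\nu)^2\|a\|^2+(r-1)\|t\|^2-d\|t\|_\cB^2\le\|y-\nu\Phi t\|_2^2-\|\Phi t\|_2^2 .$$
By the Cauchy--Schwarz inequality,
$$\big(\|y\|_2+|\nu|\,\|\Phi t\|_2\big)^2\le\frac{\|y\|_2^2}{1-\nu^2}+\|\Phi t\|_2^2 .$$
Together these give \eqref{ineq}. To obtain \eqref{new}, drop the term $(r-1)\|t\|^2$ and use $\|t\|_\cB\le\|a\|/\rho$.
\end{proof}

In the standard instances the leading part can be sampled too, as is done for the ordinary RIP of small order in \cite{ZL}. This removes the restriction $s<k$ and reduces the search for the best constant to a problem about two vectors in the plane. For $k,s\ge2$ set
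$$H_j(\xi)=\frac{(j-1)(s\xi-1)+(s-j)d}{j(s-1)},\qquad T_l(\eta)=\frac{(l-1)\eta+d}{l}.$$
Let $\cF$ be the set of pairs $(u,v)\in\RR^2\times\RR^2$ such that $\xi=\|u\|_2^2\le d+1/s$, $\eta=\|v\|_2^2\le d$, and, for all $1\le j\le\min(k,s)$,
\begin{equation}\label{feas}
H_j(\xi)\ge0,\qquad\text{and}\qquad\langle u,v\rangle^2\le H_j(\xi)\,T_{k-j}(\eta)\ \text{ if } j<k.
\end{equation}
This set is compact. It is nonempty, as it contains the pairs with $\xi=1/s$ and $v=0$. Define
$$\alpha_*(\gamma)=\alpha\sqrt s\,\min_{(u,v)\in\cF}\|u-\gamma v\|_2 .$$

\begin{theorem}[the best constant]\label{best}
Let $k,s\ge2$, $\gamma\ge1$ and $\rho=1/(\gamma\sqrt s)$.
\begin{enumerate}
\item[a)] In the standard instances, the $(k,\alpha,\beta)$-weak RIP implies the $(\rho,\alpha_*(\gamma))$-robust width property of order $s$.
\item[b)] For sparse vectors, no larger constant is valid in all dimensions.
\item[c)] If $r=k-s\ge1$, $d\ge\sqrt r/s+s/r$ and $\widetilde\alpha_s>0$, then $\alpha_*(\gamma)=\widetilde\alpha_s$. Thus \eqref{new} is optimal in this range.
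\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Proof of a). We may assume $\|a\|^2=1/s$ and $\|t\|_\cB\le\gamma$. Put $u=\Phi a$ and $v=-\Phi t/\gamma$, viewed in a plane that contains them, and let $\xi,\eta$ be their squared lengths. Then $\|\Phi(a+t)\|_2/\|a\|=\sqrt s\,\|u-\gamma v\|_2$.

Write $a=\sum_{i=1}^sa_i$, where the $a_i$ are pairwise orthogonal multiples of atoms, possibly zero. Since $q\ge0$ on the span of any two atoms, $|q(a_i,a_{i'})|\le d\|a_i\|\|a_{i'}\|$. Hence
$$\xi-1/s=q(a)\le d\Big(\sum_i\|a_i\|\Big)^2\le d.$$
For $1\le j\le\min(k,s)$, let $J$ be a uniformly random $j$-subset of $\{1,\dots,s\}$ and put $a'=\frac sj\sum_{i\in J}a_i$. Then $\EE a'=a$. Since $\sum_iq(a_i)\le d/s$,
$$0\le\EE q(a')=\frac{s(j-1)}{j(s-1)}\,q(a)+\frac{s(s-j)}{j(s-1)}\sum_iq(a_i)\le H_j(\xi).$$
If $j<k$, apply \eqref{maurey} to $-t/\gamma$ with $l=k-j$, independently of $J$. As $q(-t/\gamma)\le\eta$, we get $\EE q(t')\le T_{k-j}(\eta)$. Also $\EE q(a',t')=q(a,-t/\gamma)=\langle u,v\rangle$, because $a\perp t$. For all real $\lambda,\mu$ we have $\lambda a'+\mu t'\in\cA_k$, and so
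$$0\le\lambda^2H_j(\xi)+2\lambda\mu\langle u,v\rangle+\mu^2T_{k-j}(\eta).$$
This proves \eqref{feas}. If $\eta\le d$, then $(u,v)\in\cF$ and we are done.

Suppose that $\eta>d$, and let $e=v/\sqrt\eta$. Now $T_l(\eta)\le\eta$, so \eqref{feas} gives $\langle u,e\rangle^2\le H_j(\xi)$ for $j<k$. Since $T_l(d)=d$, it follows that $(u,\sqrt d\,e)\in\cF$. Since $H_1=d$, it also follows that $\langle u,e\rangle\le\sqrt d\le\gamma\sqrt d$. The function $\theta\mapsto\|u-\theta e\|_2$ increases for $\theta\ge\langle u,e\rangle$. Therefore $\|u-\gamma v\|_2\ge\|u-\gamma\sqrt d\,e\|_2$, and a) holds in this case as well.

\textbf{Step 2:} Proof of b). Fix $(u,v)\in\cF$ and a large integer $N$. Choose vectors $w_1,\dots,w_s$ of squared length $1+d-\xi$ that form a regular simplex centered at $0$. Choose pairwise orthogonal vectors $f_1,\dots,f_N$ of squared length $1+d-\eta$. Place the pair $u,v$, the $w_i$ and the $f_i$ in three mutually orthogonal subspaces, and define
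$$\Psi=[\,u+w_1,\dots,u+w_s,\ v+f_1,\dots,v+f_N\,].$$
All columns have squared length $1+d$. Any two of the first $s$ columns have inner product $c=(s\xi-1-d)/(s-1)$. Note that $c\le d$ and $c+(d-c)/j=H_j(\xi)$.

Let $z=(z',z'')\in\RR^s\times\RR^N$, and let $X$ and $Y$ be the sums of the entries of $z'$ and $z''$. Then
$$\|\Psi z\|_2^2-\|z\|_2^2=(d-c)\|z'\|_2^2+cX^2+2\langle u,v\rangle XY+(d-\eta)\|z''\|_2^2+\eta Y^2 .$$
Suppose that $z$ is $k$-sparse and that $z'$ has $j$ nonzero entries. If $j=0$, this expression is nonnegative. If $j=k$, it is at least $H_k(\xi)X^2\ge0$. Otherwise $\|z'\|_2^2\ge X^2/j$ and $\|z''\|_2^2\ge Y^2/(k-j)$, so it is at least
$$H_j(\xi)X^2+2\langle u,v\rangle XY+T_{k-j}(\eta)Y^2\ge0 .$$
Thus $\Psi$ has the $(k,1,\sqrt{1+d})$-weak RIP. Take $a=(\mathbf 1/s,0)$ and $t=(0,-\gamma\mathbf 1/N)$, where $\mathbf 1$ is an all-ones vector. Then $\|a\|_2=1/\sqrt s=\rho\|t\|_1$ and
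\begin{equation}\label{limit}
\|\Psi(a+t)\|_2^2=\|u-\gamma v\|_2^2+\gamma^2(1+d-\eta)/N .
\end{equation}
Choosing a minimizing pair and letting $N\to\infty$ proves b).

\textbf{Step 3:} Proof of c). By b) and Theorem~\ref{main}, $\alpha_*(\gamma)\ge\widetilde\alpha_s$. For the reverse inequality, note that $0<d/\rho^2<(1+\sqrt r)^2$. By continuity there is $\nu\in(0,1)$ with
$$\frac d{\rho^2}=\frac{\nu(\sqrt r+\nu)^3}{1+y},\qquad\text{where } y=\nu\sqrt r .$$
Let $u$ and $v$ point in the same direction, with $\xi=(1+y)/s$ and $\eta=d\nu/(\sqrt r+\nu)$. Then
$$s\|u-\gamma v\|_2^2=\Big(\sqrt{1+y}-\frac{y+\nu^2}{\sqrt{1+y}}\Big)^2=\frac{(1-\nu^2)^2}{1+y}
=(1-\nu^2)\Big(1-\frac d{\rho^2(\sqrt r+\nu)^2}\Big)\le\widetilde\alpha_s^2 .$$
It remains to check that $(u,v)\in\cF$. The hypothesis gives $sd-y\ge s^2/r$, so the bounds on $\xi$ and $\eta$ hold. For $1\le j\le s$ and $l=k-j\ge r$ we have $T_l(\eta)/\eta=1+r/(yl)$. Hence
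$$\frac{s\,\xi\eta}{T_l(\eta)}=y+\frac{(s-j)y}{yl+r}\le y+\frac{s-j}{r}\le y+\frac{(s-j)(sd-y)}{j(s-1)}=sH_j(\xi),$$
which is \eqref{feas}.
\end{proof}

Recovery depends on whether $\alpha_*(1)$ is positive, and this can be decided explicitly. For $k,s\ge2$ define
\begin{equation}\label{D}
D(k,s)=\inf_{g>k}\ \frac{g-k+1}{g-k}\ \max_{2\le j\le\min(k,s)}\frac{(j-1)(g-j)}{(s-j)g+j(j-1)},
\end{equation}
where $g$ is real and $j$ is an integer.

\begin{theorem}[exact threshold for stable and robust recovery]\label{recovery}
Let $k,s\ge2$.
\begin{enumerate}
\item[a)] If $d<D(k,s)$, then $\alpha_*(\gamma)>0$ for some $\gamma>1$ depending only on $k,s,d$. In either standard instance, let $\Phi$ have the $(k,\alpha,\beta)$-weak RIP, let $x^\natural\in\cH$ and $\|w\|_2\le\epsilon$. Then every solution $x^*$ of
$$\operatorname{minimize}\ \|x\|_\cB\quad\text{subject to}\quad\|\Phi x-(\Phi x^\natural+w)\|_2\le\epsilon$$
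satisfies
$$\|x^*-x^\natural\|\le\frac{\gamma+3}{(\gamma-1)\sqrt s}\,\min_{z\in\cA_s}\|x^\natural-z\|_\cB+\frac{4\epsilon}{\alpha_*(\gamma)} .$$
\item[b)] If $d>D(k,s)$, there are a matrix with the $(k,\alpha,\beta)$-weak RIP and an $s$-sparse vector that is not the unique $\ell_1$-minimizer for its own noiseless measurements.
\item[c)] If $k\ge2s-2$, then $D(k,s)=(1+\sqrt{k-s})^2/s$. If $s\to\infty$ and $k/s\to\tau\in(0,2)$, then $D(k,s)\to\tau/(4-\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} The vanishing of $\alpha_*(1)$. We have $\alpha_*(1)=0$ exactly when $(u,u)\in\cF$ for some $u$. With $\xi=\|u\|_2^2$ and $p=d-\xi$, this means that $\xi,p\ge0$ and, for $1\le j\le\min(k,s)$,
\begin{equation}\label{kernel}
\begin{pmatrix}\xi+\dfrac{(s-j)p-(j-1)}{j(s-1)}&\xi\\ \xi&\xi+\dfrac p{k-j}\end{pmatrix}\succeq0 .
\end{equation}
For $j=k$, the condition is only that the upper left entry is nonnegative.

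Suppose that $\xi,p>0$, and put $g=k+p/\xi$. For $j<k$ we have $\xi^2/(\xi+p/(k-j))=\xi-p/(g-j)$, and for $j=k$ we have $\xi=p/(g-j)$. In both cases \eqref{kernel} is equivalent to
$$\frac{(s-j)p-(j-1)}{j(s-1)}+\frac p{g-j}\ge0,\qquad\text{that is,}\qquad p\ge\frac{(j-1)(g-j)}{(s-j)g+j(j-1)} .$$
Since $\xi+p=p(g-k+1)/(g-k)$, the infimum of $\xi+p$ over all positive solutions $(\xi,p)$ of \eqref{kernel} is $D(k,s)$. Increasing $\xi$ or $p$ preserves \eqref{kernel}, so the infimum over nonnegative solutions is the same.

\textbf{Step 2:} Proof of a). By Step 1, $\alpha_*(1)>0$. As $\cF$ is compact, $\alpha_*$ is continuous, so $\alpha_*(\gamma)>0$ for some $\gamma>1$.

Let $E=\min_{z\in\cA_s}\|x^\natural-z\|_\cB$ and $h=x^*-x^\natural$, so that $\|\Phi h\|_2\le2\epsilon$. Let $\sigma_i(\cdot)$ denote the absolute entries, or the singular values, in decreasing order. Split $h=a+t$, where $a$ consists of the $s$ leading terms. We have
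$$\|x^\natural\|_\cB\ge\|x^\natural+h\|_\cB\ge\sum_i|\sigma_i(x^\natural)-\sigma_i(h)|\ge\|x^\natural\|_\cB-2E-\|a\|_\cB+\|t\|_\cB,$$
where the middle step is Mirsky's inequality for singular values (see \cite[Appendix A]{FR}; vectors correspond to diagonal matrices). Hence $\|t\|_\cB\le\sqrt s\|a\|+2E$.

If $\|t\|_\cB\le\gamma\sqrt s\|a\|$, Theorem~\ref{best} gives $\|a\|\le2\epsilon/\alpha_*(\gamma)$. Otherwise $\|a\|\le2E/((\gamma-1)\sqrt s)$. In both cases
$$\|t\|\le\sqrt{\|t\|_\cB\|a\|_\cB/s}\le\frac{\|a\|_\cB+\|t\|_\cB}{2\sqrt s}\le\|a\|+\frac E{\sqrt s}.$$
Thus $\|h\|\le2\|a\|+E/\sqrt s$, and the error bound follows.

\textbf{Step 3:} Proof of b). Choose a positive solution of \eqref{kernel} with $d_0=\xi+p<d$. Build $\Psi$, $a$ and $t$ as in Step 2 of the proof of Theorem~\ref{best}, with $d_0$ in place of $d$, $v=u$ and $\gamma=1$. Let $h=a+t$. By \eqref{limit}, $\delta=\|\Psi h\|_2/\|h\|_2$ tends to $0$ as $N\to\infty$.

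The matrix $\Psi(I-hh^T/\|h\|_2^2)$ differs from $\Psi$ by $\delta$ in operator norm, so it has the $(k,1-\delta,\sqrt{1+d_0}+\delta)$-weak RIP. For large $N$, a multiple of it has the $(k,\alpha,\beta)$-weak RIP. It gives the same measurements on $a$ and $-t$, and both vectors have $\ell_1$-norm $1$.

\textbf{Step 4:} Proof of c). The last fraction in \eqref{D} equals $\phi_j/(s-1-\phi_j)$, where $\phi_j=(j-1)(1-j/g)$. Note that $\phi_j-\phi_{j-1}=(g-2j+2)/g$. If $k\ge2s-2$, the maximum is therefore attained at $j=s$. With $y=g-k$ we get
$$D(k,s)=\inf_{y>0}\frac{(y+1)(y+k-s)}{sy}=\frac{(1+\sqrt{k-s})^2}{s}.$$
Now let $k/s\to\tau\in(0,2)$. The choice $j=\lceil k/2\rceil$ gives $\phi_j\ge(1-o(1))k/4$ uniformly in $g>k$, which yields the lower bound. For the upper bound take $g=k+\sqrt k$ and use $\phi_j\le g/4$.
\end{proof}

When $k/s$ is large, the threshold is asymptotically four times the bound \eqref{oldrec}. When $k=2s$ it equals $(1+1/\sqrt s)^2$. So $\beta\le\sqrt2\,\alpha$ suffices at order $2s$, and $\sqrt2$ is the best constant independent of $s$. At the other end, $D(2,s)=1/(2s-2)$. For unit columns with coherence $\mu$ this is the classical condition $\mu<1/(2s-1)$ \cite{FR}. We claim sharpness only for vectors; for matrices, Theorems~\ref{best} and~\ref{recovery} give sufficient conditions.

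We now return to Definition~\ref{rwp}. For arbitrary atoms, \eqref{old} has no dimension-free improvement. To see this, let $d/(k-1)<\rho^2<1$ and $\cB=\{\pm b_1,\dots,\pm b_n\}$, where the $b_i$ form a basis with Gram matrix $(1-\rho^2)I+\rho^2\mathbf 1\mathbf 1^T$. Let $q$ have the matrix $d(kI-\mathbf 1\mathbf 1^T)/(k-1)$ in this basis. The sum of the two matrices is positive definite, so $q$ comes from an operator with the weak RIP. The mean $x$ of the $b_i$ satisfies $\|x\|_\cB=1$, $\|x\|\downarrow\rho$ and $q(x)\to-d/(k-1)$ as $n\to\infty$.

In the standard instances, however, \eqref{old} can always be improved. We replace Maurey's method by the following known result on priority sampling. Let $\sigma\in(0,\infty)^N$ and $2\le k<N$. Define $\theta>0$ and $y_i=\min(\sigma_i,\theta)$ by $\sum_iy_i=(k-1)\theta$. Duffield, Lund and Thorup \cite{DLT} construct a random $k$-sparse vector $\widehat\sigma$ with mean $\sigma$ and uncorrelated entries. Szegedy \cite{Szegedy} proved that its total variance is at most that of independent threshold sampling of expected size $k-1$, namely
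$$\sum_i\operatorname{Var}\widehat\sigma_i\le V:=\sum_iy_i(\theta-y_i)=\frac{\|y\|_1^2}{k-1}-\|y\|_2^2 .$$

\begin{theorem}[a larger constant in the original robust width property]\label{zero}
In the standard instances, for every $0<\rho<1$, the $(k,\alpha,\beta)$-weak RIP implies the $(\rho,\widetilde\alpha)$-robust width property with $\widetilde\alpha^2=\alpha^2(1-d\,\psi(1/\rho))$, provided this is positive. Here
$$\psi(\ell)=\begin{cases}(\ell-1)^2/(k-2),&1\le\ell<k-1,\\ \ell^2/(k-1)-1,&\ell\ge k-1.\end{cases}$$
This constant is strictly larger than \eqref{old} whenever $\beta>\alpha$.
\end{theorem}

\begin{proof}
Let $\|x\|=1$ and $\ell=\|x\|_\cB<1/\rho$. Write $x=\sum_{i=1}^N\sigma_ib_i$ with orthonormal atoms, $\sigma_i>0$ and $\|\sigma\|_1=\ell$. If $N\le k$, then $q(x)\ge0$. Otherwise
$$0\le\EE q\Big(\sum_i\widehat\sigma_ib_i\Big)=q(x)+\sum_iq(b_i)\operatorname{Var}\widehat\sigma_i\le q(x)+dV .$$
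If $\ell\ge k-1$, then $\theta=\ell/(k-1)$ and $y=\sigma$, so $V=\psi(\ell)$. If $\ell<k-1$, then
$$V=\frac{(\|y\|_1-\|y\|_2)^2}{k-2}-\frac{(\|y\|_1-(k-1)\|y\|_2)^2}{(k-1)(k-2)}\le\psi(\ell),$$
because $\|y\|_1=\ell-\|\sigma-y\|_1$ and $\|y\|_2\ge1-\|\sigma-y\|_1$. Since $\psi$ is increasing, the property follows. Finally, $\psi(\ell)<\ell^2/(k-1)$ for all $\ell\ge1$; on the first branch this follows from $(1-1/\ell)^2<1-1/(k-1)$.
\end{proof}

We do not claim that this constant is optimal. Our last result reverses the implication. Cahill, Chen and Wang \cite{CCW} showed that a matrix with the null space property need not have the same kernel as any matrix with a good RIP. For the weak RIP there is a positive statement, with a loss of known order. It needs only the width property of the kernel \cite{KT}, which follows from the $(\rho,\widetilde\alpha)$-robust width property for any $\widetilde\alpha>0$. The proof is a separation argument of the kind used for John's ellipsoid and Pietsch's factorization.

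\begin{theorem}[robust width implies weak RIP after preconditioning]\label{converse}
Suppose that $\|x\|\le\rho\|x\|_\cB$ on $\ker\Phi$, that $\|z\|_\cB\le L\|z\|$ on $\cA_k$, and that $\rho L<1$. For every
$$\beta>\frac{1+\rho\sqrt m}{1-\rho L}$$
there is an invertible matrix $P$ such that $P\Phi$ has the $(k,1,\beta)$-weak RIP.

The order $\rho\sqrt m$ is optimal. There are absolute constants $c_0,C_0>0$ such that, for even $m$ and $C_0/\sqrt m\le\rho<1$, some matrix $\Phi$ with $m$ rows satisfies $\|x\|_2\le\rho\|x\|_1$ on its kernel, while every weak RIP of every $P\Phi$ has $\beta/\alpha\ge c_0\rho\sqrt m$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Let $S=\{z:\|z\|=1,\ \|z\|_\cB\le L\}$. Let $\mathcal Z$ and $\mathcal W$ be the convex hulls of the matrices $(\Phi z)(\Phi z)^T$ for $z\in S$ and for $z\in\cB$, respectively. We claim that $\beta^2Z\preceq W$ is impossible for $Z\in\mathcal Z$ and $W\in\mathcal W$.

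Suppose that it holds. Write $Z=(\Phi X)(\Phi X)^T$ and $W=(\Phi Y)(\Phi Y)^T$. Here $X$ has columns $x_l=\sqrt{p_l}\,z_l$ with $z_l\in S$, $Y$ has columns $\sqrt{\omega_i}\,b_i$ with $b_i\in\cB$, and $p,\omega$ are probability vectors. In particular $\|X\|_F=\|Y\|_F=1$. Let $R=\beta(\Phi Y)^\dagger\Phi X$, where $\dagger$ denotes the pseudoinverse. The assumed inequality gives $\beta\Phi X=\Phi YR$ and $RR^T\preceq I$. As $R$ has rank at most $m$, we get $\|R\|_F\le\sqrt m$.

Let $r_l$ be the columns of $R$. Then $\beta x_l-Yr_l\in\ker\Phi$, and $\|Yr_l\|_\cB\le\|r_l\|_2$ by the Cauchy--Schwarz inequality. Hence
$$\beta\|x_l\|\le\|Yr_l\|+\rho\big(\beta L\|x_l\|+\|r_l\|_2\big).$$
Rearranging and taking Euclidean norms over $l$ gives
$$\beta(1-\rho L)\le\|YR\|_F+\rho\|R\|_F\le1+\rho\sqrt m,$$
a contradiction.

\textbf{Step 2:} By Step 1, the compact convex set $\beta^2\mathcal Z-\mathcal W$ does not meet the cone of negative semidefinite matrices. Strict separation gives $M\succeq0$ with $\operatorname{tr}(M(\beta^2Z-W))>0$ for all $Z\in\mathcal Z$ and $W\in\mathcal W$. By compactness we may add a small multiple of the identity to $M$, so we may assume $M\succ0$. For $P=M^{1/2}$ we obtain
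$$\beta\min_{z\in S}\|P\Phi z\|_2>\max_{b\in\cB}\|P\Phi b\|_2 .$$
Rescaling $P$ so that the minimum is $1$ proves the first assertion.

\textbf{Step 3:} Let $m=2n$. By Kashin's theorem \cite{Kashin}, there are an absolute constant $c>0$ and a $2n\times n$ matrix $U$ with orthonormal columns such that $\|Uz\|_1\ge c\sqrt n\|z\|_2$ for all $z$. Put $C_0=2/c$, $\delta=2/(c\rho\sqrt m)\le1$ and $\Phi=[-\delta U,\ I]$. Every kernel element has the form $x=(z,\delta Uz)$, and
$$\|x\|_2\le\sqrt2\,\|z\|_2=\rho c\delta\sqrt n\,\|z\|_2\le\rho\|x\|_1 .$$
If $P\Phi=[-\delta PU,\ P]$ has the $(k,\alpha,\beta)$-weak RIP, its columns have lengths between $\alpha$ and $\beta$. Therefore
$$n\alpha^2\le\delta^2\|PU\|_F^2\le\delta^2\|P\|_F^2\le2n\delta^2\beta^2,$$
and so $\beta/\alpha\ge c\rho\sqrt m/\sqrt8$.
\end{proof}

In the standard instances one can take $L=\sqrt k$. So for $\rho=1/(2\sqrt k)$, the robust width property gives a weak RIP of order $k$ after preconditioning, with any ratio $\beta/\alpha>2+\sqrt{m/k}$. When $m=O(k)$, the two properties are therefore equivalent up to constants and preconditioning.

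\end{document}
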